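# On disjunction convex hulls by lifting and rounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qu and Lee proved that full optimal big-M lifting describes the convex hull $\mathcal D$ of a disjunction of $n+1$ polytopes in $\mathbb R^d$ when $d\le 2$, and when the polytopes share a constraint matrix and have the same feasible bases. We extend their theorem to arbitrary full-dimensional polytopes by following the lifting with rounds of mixed-integer rounding (MIR), and we determine how many rounds are needed. If $m$ facet normals occur in total, then $\lceil\log_2\tau\rceil$ rounds give $\mathcal D$, where $\tau\le\min\{n+1,\binom md\}$ is a parameter that equals $1$ in both of their cases. For every $d\ge3$, the resulting bound in terms of $n,m,d$ is attained when $m\ge 2n+d+3$. It is asymptotically tight, uniformly in $n$ and $d$, as $m/d\to\infty$. We also find the exact worst-case fraction of the integrality gap that survives $t$ rounds. In particular, one round can fail for three polytopes in $\mathbb R^3$, which answers a question of Qu and Lee.

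## Introduction

A requirement that $x$ lie in one of several polytopes is commonly modeled with binary indicators and big-M constraints. Even with the best coefficients, the continuous relaxation can be larger than the convex hull, and a solver then tries to repair it with cutting planes. For a small example, let $x\in\mathbb R^3$ be required to satisfy
$$
|x_1|+x_3\le 1,\qquad 2|x_2-ix_1|+x_3\le 0,\qquad x_3\ge-1
$$
for some $i\in\{0,1,2\}$. The largest feasible value of $x_3$ is $0$. We will see that optimal lifting of all fifteen facet-describing inequalities gives the bound $1$. Adding every MIR inequality improves the bound only to $2/3$, and a second round brings it to $0$.

The main results of Qu and Lee [QL24, §§3 and 6] identify two situations in which no repair is needed. One is $d\le2$. In the other, the polytopes are $\{x: Ax\le b^i\}$, every inequality is supporting, and the following condition holds.

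> $(\Phi)$ A basis of rows of $A$ that is primal feasible for one $b^i$ is primal feasible for all of them.

They also show that one round of MIR inequalities suffices for a simplex and its reflection. They raise the possibility that one round always suffices, singling out $d=3$ [QL24, §7]. We ask what replaces their theorem when both the restriction on $d$ and condition $(\Phi)$ are dropped.

**Main contributions and organization.** In §1, we define the *rank* of a disjunction, which is the number of MIR rounds needed after lifting, and we discuss earlier work. In §2, we prove that the rank is at most $\lceil\log_2\tau\rceil$ (Theorem 2). This contains both results of Qu and Lee, and for a fixed matrix it is a bound independent of $n$. We also bound the gap after each round (Theorem 3) and characterize the lifted inequalities that hold after $t$ rounds (Theorem 4). In §3, we show that Theorems 2 and 3 are sharp for $d=3$ (Theorem 7). In §4, we show that almost every disjunction has rank exactly $\lceil\log_2(n+1)\rceil$ when $d\ge n+2$ (Theorem 9). In §5, we prove our main result (Theorem 10): for $d\geq3$, the upper bound
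$$
\Big\lceil\log_2\min\Big\{n+1,\binom md\Big\}\Big\rceil
$$
on the rank is asymptotically best possible, including its leading constant.

**Standard terminology.** We use the usual language of faces, facets and normal cones; see [Sch14]. Facet normals are outer normals. A vector is *$s$-sparse* if it has at most $s$ nonzero entries. The all-ones vector is $\mathbf 1$, and $\|\cdot\|$ is the Euclidean norm.

## 1. Definitions

### 1.1. Model and notation

Let $n\ge1$ and $N_0:=\{0,\dots,n\}$. For $i\in N_0$, let $\mathcal P_i\subset\mathbb R^d$ be a full-dimensional polytope. Put $h_i(c):=\max\{c^\top x:x\in\mathcal P_i\}$, and let $F_i(c)$ be the face on which this maximum is attained.

Let $a_1,\dots,a_m$ list, up to positive scaling, the vectors that are facet normals of at least one $\mathcal P_i$. Let $A$ have rows $a_j^\top$, and put $b^i_j:=h_i(a_j)$. Then
$$
\mathcal P_i=\{x:Ax\le b^i\}.
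$$
Thus every disjunction has a common constraint matrix that meets all hypotheses of [QL24, §6] except possibly $(\Phi)$.

The indicator vector is $z\in\mathbb R^n$. We abbreviate $z_0:=1-\sum_{i=1}^n z_i$ and let $\Delta:=\{z:z_i\ge0\text{ for } i\in N_0\}$. The vertex of $\Delta$ with $z_i=1$ is $\mathbf e_i$. For nonempty $S\subseteq N_0$, let $z^S$ be the barycenter of $\{\mathbf e_i:i\in S\}$. For a polytope $\mathcal Q\subseteq\mathbb R^d\times\Delta$ and any $S\subseteq N_0$, we write
$$
\mathcal Q_S:=\{(x,z)\in\mathcal Q: z_i=0\text{ for } i\in N_0\setminus S\}.
$$
This is a face of $\mathcal Q$, and $\mathcal Q_\emptyset=\emptyset$.

### 1.2. Convex hull and lifting

The convex hull of the disjunction is $\mathcal D:=\operatorname{conv}\bigcup_{i\in N_0}(\mathcal P_i\times\{\mathbf e_i\})$. For $c\in\mathbb R^d$, define the affine function
$$
f_c(x,z):=\sum_{i\in N_0}h_i(c)z_i-c^\top x .
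$$
For every $i$, the full optimal big-M lifting of $c^\top x\le h_i(c)$ is the inequality $f_c\ge0$; see [QL26b, Proposition 3.1]. The slice of $\mathcal D$ at $z\in\Delta$ is $\sum_i z_i\mathcal P_i$, so
$$
\mathcal D=\{(x,z): z\in\Delta,\ f_c(x,z)\ge0\text{ for all }c\in\mathbb R^d\}.\tag{1}
$$
Lifting only the facet-describing inequalities of the $\mathcal P_i$ gives the polytope
$$
\mathcal Q^0:=\Big\{(x,z): z\in\Delta,\ Ax\le\sum_{i\in N_0}z_ib^i\Big\}.
$$

### 1.3. Rounds of MIR inequalities

Let $\sigma$ be an affine function of $(x,z)$, let $\zeta$ be an affine function of $z$ with integer coefficients, and let $0<\varphi<1$. If $\sigma\ge0$ and $\sigma+\zeta\ge\varphi$ are valid for $\mathcal Q$, then
$$
\sigma\ge\varphi(1-\zeta)\tag{2}
$$
is an *MIR inequality* for $\mathcal Q$. It holds at every point of $\mathcal Q$ with $\zeta\le0$ or $\zeta\ge1$.

In the formula quoted in [QL24], $\sigma$ is a nonnegative combination of nonnegative variables. We follow the usual convention that slack variables may be used as well. Under this convention, MIR inequalities and split cuts have the same closure [NW90, CKS90, DGL10]. Our upper bounds use this convention, and our lower bounds hold a fortiori for any narrower one.

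Let $\mathcal Q^{t+1}$ be the set of points of $\mathcal Q^t$ that satisfy all MIR inequalities for $\mathcal Q^t$. Then $\mathcal D\subseteq\mathcal Q^t$ for all $t$. The *rank* of the disjunction is the least $t$ with $\mathcal Q^t=\mathcal D$.

**Lemma 1.** *Every $\mathcal Q^t$ is a polytope, and for $S\subseteq N_0$,*
$$
\mathcal Q^{t+1}_S=\bigcap_{I\subseteq S}\operatorname{conv}\big(\mathcal Q^t_I\cup\mathcal Q^t_{S\setminus I}\big).\tag{3}
$$
*Moreover, if $S$ is partitioned into at most $2^t$ sets $S_\ell$, then a linear inequality that is valid for every $\mathcal Q^0_{S_\ell}$ is valid for $\mathcal Q^t_S$.*

*Proof.* Assume inductively that $\mathcal Q^t$ is a polytope, and first take $S=N_0$.

Given an MIR inequality (2), let $I:=\{i:\zeta(\mathbf e_i)\ge1\}$. Then $\zeta\ge1$ on $\mathcal Q^t_I$ and $\zeta\le0$ on $\mathcal Q^t_{N_0\setminus I}$. So (2) holds on both faces, which proves "$\supseteq$".

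Conversely, let a linear inequality $g\ge0$ be valid for $\mathcal Q^t_I$ and $\mathcal Q^t_{N_0\setminus I}$, and put $\zeta:=\sum_{i\in I}z_i$. Every vertex of $\mathcal Q^t$ with $g<0$ has $0<\zeta<1$. Hence, for large $M>0$, both
$$
g+M\zeta\ge0\quad\text{and}\quad g+M(1-\zeta)\ge0\tag{4}
$$
are valid for $\mathcal Q^t$. With $\sigma:=(g+M(1-\zeta))/(2M)$, these say that $\sigma+\zeta\ge\frac12$ and $\sigma\ge0$. The resulting inequality (2) is $g\ge0$. This proves "$\subseteq$", and it follows that $\mathcal Q^{t+1}$ is a polytope.

For general $S$, restrict to the face on which $z_i=0$ for $i\notin S$. The last assertion follows from (3) by induction on $t$, dividing the sets $S_\ell$ into two groups of at most $2^{t-1}$ sets each. $\square$

Formulations with a common matrix go back to Jeroslow, Balas and Blair [Jer88, Bal88, Bla90], and rank zero is by now well understood. Vielma [Vie19, Corollary 2] weakens $(\Phi)$ to the existence, for each objective, of a basis that certifies optimality for all of the polytopes. Qu and Lee [QL26b, Proposition 3.1] use the Cayley trick to match the facets of $\mathcal D$ that involve $x$ with the facet normals of $\sum_i\mathcal P_i$. So the rank is zero exactly when these normals are rows of $A$. They treat particular families of polytopes in [QL26a, QL26b, QL26c]. We claim no novelty for the rank-zero cases below.

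Lemma 1 is also built from known ideas. It combines the equivalence of MIR and split cuts with sequential convexification [Bal79] and the halving of a multiple-choice constraint [BT70, VN11]. The upper bound $\lceil\log_2(n+1)\rceil$ on its own is a routine consequence.

The closest lower bounds that we know are Dey's logarithmic bounds on the split rank of intersection cuts and mixing inequalities [Dey11]. Our setting is different in that the starting relaxation already has every optimal lifting, and the dimension of $x$ and the number of facet normals are prescribed.

## 2. General polyhedral results

For $c\in\mathbb R^d$, let $Y(c):=\{y\in\mathbb R^m: y\ge0,\ A^\top y=c\}$. By linear-programming duality, $h_i(c)=\min\{y^\top b^i:y\in Y(c)\}$. Let $\tau(c)$ be the least size of a subset of $Y(c)$ that contains an optimal solution of each of these $n+1$ dual problems. Put
$$
\tau:=\max_{c\in\mathbb R^d}\tau(c).
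$$

**Theorem 2.** *The rank is at most $\lceil\log_2\tau\rceil$, and $\tau\le\min\{n+1,\binom md\}$. The rank is zero if and only if $\tau=1$.*

For a linear objective $w(x,z)$, let $\operatorname{gap}_t(w):=\max_{\mathcal Q^t}w-\max_{\mathcal D}w$.

**Theorem 3.** *Let $k\ge\tau$ be an integer, and let $2^t<k$. For every linear objective $w$,*
$$
\operatorname{gap}_t(w)\le\Big(1-\frac{2^t-1}{k}\Big)\operatorname{gap}_0(w).
$$

For lower bounds we need an exact criterion. Let
$$
V^t_S:=\{c\in\mathbb R^d: f_c\ge0\text{ is valid for }\mathcal Q^t_S\}.
$$
Then $V^t_S\subseteq V^t_{S'}$ for $S'\subseteq S$. By (1), the rank is at most $t$ if and only if $V^t_{N_0}=\mathbb R^d$.

Call a decomposition $c=\sum_\ell c^\ell$ *$S$-additive* if $h_i(c)=\sum_\ell h_i(c^\ell)$ for every $i\in S$. Evaluating at a point of $F_i(c)$ shows that every term of such a decomposition satisfies
$$
F_i(c)\subseteq F_i(c^\ell)\qquad\text{for all } i\in S.\tag{5}
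$$

**Theorem 4.** *Let $S\subseteq N_0$ be nonempty.*

*(i) We have $c\in V^0_S$ if and only if $c$ has an $S$-additive decomposition $c=\sum_j y_ja_j$ with $y\ge0$.*

*(ii) We have $c\in V^{t+1}_S$ if and only if $c$ has an $S$-additive decomposition $c=\sum_{I\subseteq S}c^I$ with $c^I\in V^t_I\cap V^t_{S\setminus I}$ for every $I$.*

The two results of Qu and Lee are the first assertion and the case $k=1$ of the following corollary.

**Corollary 5.** *If $d\le2$, then the rank is zero. For any $d$, if the right-hand sides $b^i$ fall into $k$ groups, each satisfying $(\Phi)$, then the rank is at most $\lceil\log_2k\rceil$.*

*Proof of Theorem 2.* Fix $c$. Partition $N_0$ into $\tau(c)$ classes $S_\ell$ so that a single $y^\ell\in Y(c)$ is optimal for all $i\in S_\ell$. On $\mathcal Q^0_{S_\ell}$ we have
$$
c^\top x=(y^\ell)^\top Ax\le\sum_{i\in S_\ell}z_i(y^\ell)^\top b^i=\sum_{i\in N_0}z_ih_i(c).
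$$
By Lemma 1, $f_c\ge0$ is valid for $\mathcal Q^t$ once $2^t\ge\tau(c)$. The bound on the rank follows from (1).

Each dual problem has a basic optimal solution, and $Y(c)$ has at most $\binom md$ basic solutions. This gives the bound on $\tau$.

Finally, if the rank is zero, then Theorem 4(i) with $S=N_0$ gives, for each $c$, one $y\in Y(c)$ that is optimal for all $i$. $\square$

*Proof of Theorem 3.* Write $w=c^\top x+g^\top z$ and $\theta:=(k-2^t+1)/k$. Let $(\bar x,\bar z)$ maximize $w$ on $\mathcal Q^t$. Let $\bar y\in Y(c)$ be dual optimal for $\max\{c^\top x:Ax\le\sum_i\bar z_ib^i\}$, and put
$$
\delta_i:=\bar y^\top b^i-h_i(c)\ge0,\qquad H:=\sum_ih_i(c)\bar z_i+g^\top\bar z,\qquad E:=\sum_i\delta_i\bar z_i .
$$
The maxima of $w$ on the slices of $\mathcal D$ and $\mathcal Q^0$ at $\bar z$ are $H$ and $H+E$, respectively.

Partition $N_0$ into $k$ classes as in the previous proof, allowing empty classes. Let $T$ be the union of the $k-2^t+1$ classes that contribute least to $E$. Then $\sum_{i\in T}\delta_i\bar z_i\le\theta E$. The inequality
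$$
f_c(x,z)+\sum_{i\in T}\delta_iz_i\ge0
$$
is valid for $\mathcal Q^0_T$, by the multipliers $\bar y$. It is also valid for $\mathcal Q^0_{S_\ell}$ for each of the other $2^t-1$ classes, where it reads $f_c\ge0$. By Lemma 1, it is valid for $\mathcal Q^t$. Therefore
$$
w(\bar x,\bar z)\le H+\theta E=(1-\theta)H+\theta(H+E)\le(1-\theta)\max_{\mathcal D}w+\theta\max_{\mathcal Q^0}w.\qquad\square
$$

*Proof of Theorem 4.* For an $S$-additive decomposition, $f_c=\sum_\ell f_{c^\ell}$ wherever $z_i=0$ for all $i\notin S$. Together with (3), this proves sufficiency in both parts.

For necessity in (i), apply duality to the slice of $\mathcal Q^0$ at $z^S$. We obtain $y\in Y(c)$ with $\sum_{i\in S}y^\top b^i\le\sum_{i\in S}h_i(c)$. Since $y^\top b^i\ge h_i(c)$ for each $i$, equality holds for each $i\in S$.

For necessity in (ii), let $\mathcal R_I:=\operatorname{conv}(\mathcal Q^t_I\cup\mathcal Q^t_{S\setminus I})$. By (3), $f_c\ge0$ on the intersection of the polytopes $\mathcal R_I$, and this intersection is nonempty. Farkas' lemma gives an identity $f_c=\sum_I g_I$, where each $g_I$ is affine and nonnegative on $\mathcal R_I$.

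Each $g_I$ has a unique expression $\sum_{i\in N_0}\beta^I_iz_i-(c^I)^\top x$, and $c=\sum_Ic^I$. For $i\in S$, the polytope $\mathcal R_I$ contains $\mathcal P_i\times\{\mathbf e_i\}$, so $\beta^I_i\ge h_i(c^I)$. Hence
$$
h_i(c)=\sum_I\beta^I_i\ge\sum_Ih_i(c^I)\ge h_i(c).
$$
So the decomposition is $S$-additive, and $\beta_i^I=h_i(c^I)$ for $i\in S$. It follows that $f_{c^I}=g_I\ge0$ on $\mathcal R_I$, which means that $c^I\in V^t_I\cap V^t_{S\setminus I}$. $\square$

**Remark 6.** Deriving one inequality $f_c\ge0$ takes only $\tau(c)-1$ MIR steps. In the proof of Theorem 2, choose $M>0$ with $M\ge(y^\ell)^\top b^i-h_i(c)$ for all $\ell$ and $i$, and put $g_S:=f_c+M\sum_{i\notin S}z_i$. Each $g_{S_\ell}\ge0$ is valid for $\mathcal Q^0$. For disjoint $I$ and $J$, the inequalities $g_I\ge0$, $g_J\ge0$ and $z\in\Delta$ imply (4) for $g=g_{I\cup J}$ and $\zeta=\sum_{i\in I}z_i$. So one MIR step merges two classes, and the last step gives $g_{N_0}=f_c\ge0$.

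## 3. Low dimension

In the plane no rounding is needed. In dimension three, the worst behavior allowed by Theorems 2 and 3 already occurs.

**Theorem 7.** *For $n\ge1$ and $i\in N_0$, let*
$$
\mathcal P_i:=\{x\in\mathbb R^3:\ |x_1|+x_3\le1,\ \ 2|x_2-ix_1|+x_3\le0,\ \ x_3\ge-1\}.
$$
*Then $m=2n+5$, $\max_{\mathcal D}x_3=0$, and*
$$
\max_{\mathcal Q^t}x_3=1-\frac{2^t-1}{n+1}\qquad\text{whenever }2^t\le n .
$$
*In particular, the rank is exactly $\lceil\log_2(n+1)\rceil$.*

*Proof.* The cross-section of $\mathcal P_i$ at $x_3=-\eta$, for $0\le\eta\le1$, is given by $|x_1|\le1+\eta$ and $|x_2-ix_1|\le\eta/2$. So $\mathcal P_i$ has five facets. Its top face is the segment joining $\pm(1,i,0)$, whence $\max_{\mathcal D}x_3=0$.

The rows of $A$ are of two kinds.

- The three rows $(\pm1,0,1)$ and $(0,0,-1)$ have right-hand side $1$ for every polytope. Their liftings imply $x_3\le1$ on $\mathcal Q^0$.
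- The $2n+2$ rows $a_i^\pm:=(\mp2i,\pm2,1)$ satisfy $h_j(a_i^\pm)\ge2|i-j|$, as the top face of $\mathcal P_j$ shows.

We now follow points above barycenters through the rounds, a device familiar from [CCH89]. Put $u:=(0,0,1)$. Define $v_t(k):=k-2^t+1$ for $k>2^t$, and $v_t(k):=0$ for $0\le k\le2^t$.

*Claim.* If $S\neq\emptyset$ and $0\le\xi\le v_t(|S|)/|S|$, then $(\xi u,z^S)\in\mathcal Q^t$.

Let $t=0$. If $|S|=1$, then $\xi=0$, and the origin lies in every $\mathcal P_i$. If $|S|\ge2$, then $0\le\xi\le1$, so the liftings of the first three rows hold. The others hold because
$$
\sum_jh_j(a_i^\pm)z^S_j\ge2(1-z_i^S)\ge1\ge\xi .
$$

For the inductive step, we use
$$
v_t(k_1)+v_t(k_2)\ge v_{t+1}(k_1+k_2).\tag{6}
$$
This is clear if the right-hand side is zero. Otherwise we may assume $k_1>2^t$, and then $v_t(k_1)=k_1-2^t+1$ and $v_t(k_2)\ge k_2-2^t$.

Let $0\le\xi\le v_{t+1}(|S|)/|S|$ and $I\subseteq S$. If $I$ is $\emptyset$ or $S$, then (6) and induction put $(\xi u,z^S)$ in $\mathcal Q^t_S$. Otherwise, combine the points given by induction for $I$ and $S\setminus I$, with weights $|I|/|S|$ and $|S\setminus I|/|S|$. By (6), these combinations include $(\xi u,z^S)$. The claim now follows from (3).

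Taking $S=N_0$ gives the lower bound on $\max_{\mathcal Q^t}x_3$, and also $\operatorname{gap}_0(x_3)=1$. Theorem 3 with $k=n+1$ gives the matching upper bound. Theorem 2 then determines the rank. $\square$

So one round need not suffice once $n\ge2$, and it may close only a fraction $1/(n+1)$ of the gap.

**Remark 8.** Examples in dimension $d'$ extend to any dimension $d>d'$. Replace each $\mathcal P_i$ by $\mathcal P_i\times T$, for one fixed full-dimensional simplex $T\subset\mathbb R^{d-d'}$. This adds $d-d'+1$ facet normals. It replaces $\mathcal D$ and $\mathcal Q^0$ by their products with $T$, and by (3) it does the same to every $\mathcal Q^t$. So the rank and the gaps are preserved.

## 4. Polytopes in general position

The polytopes of Theorem 7 are specially aligned. In higher dimension, no alignment is needed.

Say that the $\mathcal P_i$ are *in general position* if $\sum_{i\in N_0}\dim F_i(c)\le d-1$ for every $c\ne0$; compare [FW10]. For any given polytopes, this holds for $G_0\mathcal P_0,\dots,G_n\mathcal P_n$ for almost all invertible matrices $G_0,\dots,G_n$. Indeed, outside a proper algebraic set of such matrices, any faces of total dimension at least $d$, one from each polytope, have directions that span $\mathbb R^d$. They then cannot all be orthogonal to $c$.

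**Theorem 9.** *If $d\ge2$ and the $\mathcal P_i$ are in general position, then the rank is at least $\lceil\log_2\min\{n+1,d-1\}\rceil$. If $d\ge n+2$, it equals $\lceil\log_2(n+1)\rceil$.*

*Proof.* We first establish the following.

*Claim.* If $0\ne c\in V^t_S$ and $\dim F_i(c)\ge1$ for all $i\in S$, then $|S|\le2^t$.

We may assume $S\ne\emptyset$. Take a nonzero term $c'$ of the decomposition given by Theorem 4. By (5), $\dim F_i(c')\ge1$ for all $i\in S$. If $t=0$, then $c'$ is a facet normal of some $\mathcal P_j$, and general position forces $S\subseteq\{j\}$. If $t\ge1$, then $c'\in V^{t-1}_I\cap V^{t-1}_{S\setminus I}$ for some $I$. By induction, both $I$ and $S\setminus I$ have at most $2^{t-1}$ elements. This proves the claim.

Now choose $S\subseteq N_0$ with $|S|=\min\{n+1,d-1\}$. List its elements as $i_1,\dots,i_{d-1}$, with repetitions if needed. The mixed volume of full-dimensional polytopes is positive, and
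$$
\operatorname{MV}_d(\mathcal P_{i_1},\dots,\mathcal P_{i_{d-1}},\mathcal P_0)=\frac1d\sum_c h_0(c)\,\operatorname{MV}_{d-1}\big(F_{i_1}(c),\dots,F_{i_{d-1}}(c)\big),
$$
where $c$ runs over the unit facet normals of $\mathcal P_{i_1}+\dots+\mathcal P_{i_{d-1}}$ [Sch14, §5.1]. A mixed volume vanishes if one of its arguments is a point. So some $c\ne0$ has $\dim F_i(c)\ge1$ for all $i\in S$.

If $\mathcal Q^t=\mathcal D$, then $c\in V^t_S$, and the claim gives $2^t\ge|S|$. The last assertion follows from Theorem 2. $\square$

For polytopes in general position, then, lifting alone gives $\mathcal D$ if and only if $d\le2$. One further round never suffices when $d\ge4$ and $n\ge2$.

## 5. Common constraint matrix

In the examples so far, the number of rows of $A$ grows at least linearly with $n$. A common constraint matrix is most useful in the opposite situation, where many polytopes share few rows. Theorem 2 then bounds the rank by $\lceil\log_2\binom md\rceil$, however large $n$ is. We show that this is asymptotically the true cost of dropping $(\Phi)$.

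For $m\ge d+1$, let $\rho(n,m,d)$ be the largest rank of a disjunction of at most $n+1$ full-dimensional polytopes in $\mathbb R^d$ with at most $m$ facet normals in total. Put
$$
\Lambda:=\log_2\min\Big\{n+1,\binom md\Big\}.
$$

**Theorem 10.** *If $d\le2$, then $\rho(n,m,d)=0$. If $d\ge3$, then $\rho(n,m,d)\le\lceil\Lambda\rceil$, with equality when $m\ge2n+d+3$. Moreover, for every $\varepsilon>0$ there is a constant $C$ such that*
$$
\rho(n,m,d)\ge(1-\varepsilon)\Lambda\qquad\text{for all } n\ge1,\ d\ge3,\ m\ge Cd .
$$

The main ingredient is the following construction. In it, all of the polytopes have exactly the same facet normals.

**Theorem 11.** *For all integers $d\ge3$ and $q\ge16$, there are a rational matrix $A$ with $m=dq+1$ rows and $q^d$ rational polytopes $\{x\in\mathbb R^d:Ax\le b^i\}$ such that every row describes a facet of every polytope, and the rank is at least*
$$
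d\,(\log_2q-2\log_2\log_2q-3).
$$

**Remark 12.** We will give each polytope its own optimal basis for the objective $\mathbf 1$, so that $\tau=q^d$. This does not by itself bound the rank from below. Theorem 4 allows an objective to be decomposed in every round, and a term of the decomposition might have a sparse dual solution that serves many polytopes at once.

We control such solutions with two borrowed ideas. Lemma 13 is a real analogue of the counting argument of Zyablov and Pinsker [ZP81] for list decoding of linear codes. We also pass to a subfamily in which no row outside the common part is used too often, as in work on spread set systems [ALWZ21].

**Lemma 13.** *Let $L\ge1$ and $s\ge0$ be integers with $(L+1)s<Ld$. Every nonempty open subset of $\mathbb R^{m\times d}$ contains a rational matrix $A$ such that, for every $c\in\mathbb R^d$, the $s$-sparse solutions of $A^\top y=c$ span a space of dimension at most $L$.*

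*Proof.* Consider the tuples $(y^0,\dots,y^L,A)$ in which the $y^\ell\in\mathbb R^m$ are $s$-sparse and linearly independent, and $A^\top y^0=\dots=A^\top y^L$. They form a semialgebraic set.

The choices of $(y^0,\dots,y^L)$ have dimension at most $(L+1)s$. For each choice, every column of $A$ satisfies $L$ independent linear equations. So the set has dimension at most
$$
(L+1)s+(m-L)d<md .
$$
Its projection to $\mathbb R^{m\times d}$ is the set of matrices that fail the conclusion. Projection and closure do not increase the dimension of a semialgebraic set [BCR98, §2.8]. So these matrices form a nowhere dense set, and the lemma follows. $\square$

*Proof of Theorem 11.* Put
$$
L:=\lfloor\log_2q\rfloor,\qquad r:=L^2,\qquad s:=\lfloor d(1-1/L)\rfloor,\qquad\gamma:=\frac{2}{1-1/L}.
$$
Then $L\ge4$, $r\le2^L\le q$, $s<d$, and $(L+1)s\le(L-1/L)d<Ld$.

**Step 1: the matrix.** The sphere $\Sigma:=\{a\in\mathbb R^d:\mathbf 1^\top a=1,\ \|a\|=1\}$ has dimension $d-2\ge1$ and contains the $d$ standard unit vectors. Choose a cluster of $q$ distinct points of $\Sigma$ very near each unit vector. These points are $a_1,\dots,a_{dq}$, and $a_m:=-\mathbf 1$.

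A *transversal* is a set of $d$ indices, one from each cluster. Enumerate the transversals as $B_i$ for $i\in N_0$, where $n+1=q^d$. For every $i$:

(a) The vectors $a_j$ with $j\in B_i$ form a basis, in which all coordinates of $\mathbf 1$ and of $-a_m$ are positive.

(b) Every $a_j$ with $j\notin B_i$ has a negative coordinate in this basis.

Property (a) holds because the basis is close to the standard one. For $j=m$, (b) follows from (a). For $j<m$, a failure of (b) would express a point of $\Sigma$ as a convex combination of other points of $\Sigma$, which is impossible.

Both properties are open conditions. So we may perturb $A$ to a rational matrix that also satisfies the conclusion of Lemma 13. By (a), the rows positively span $\mathbb R^d$. By (b), no row is a positive multiple of another. Write $C_i:=\operatorname{cone}\{a_j:j\in B_i\}$.

**Step 2: the polytopes.** Fix $i$. Let
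$$
X:=\{x:\|x\|\le1,\ a_j^\top x\le0\text{ for }j\in B_i\},\qquad \mu_j:=\max_{x\in X}a_j^\top x .
$$
Then $\mu_j=0$ for $j\in B_i$. By (b) and Farkas' lemma, $\mu_j>0$ for $j\notin B_i$. For small $\eta>0$, put $b^i_j:=\mu_j+\eta\|a_j\|$. Then $\mathcal P_i:=\{x:Ax\le b^i\}$ is a full-dimensional polytope.

If $x^j\in X$ attains $\mu_j$, then $x^j+\eta a_j/\|a_j\|$ satisfies row $j$ with equality and all other rows strictly. So every row describes a facet.

The solution of $a_j^\top x=b_j^i$ for $j\in B_i$ tends to $0$ with $\eta$. For small $\eta$, it therefore satisfies the other rows strictly. So $\mathcal P_i$ has a vertex with normal cone $C_i$.

These properties survive small changes of $b^i$, so we may take $b^i$ rational. Applying (5) to the vertex just found gives:

(c) If $i\in S$ and $c\in C_i$, then every term of an $S$-additive decomposition of $c$ lies in $C_i$.

**Step 3: the effect of one round.** Call $c$ *$S$-dense* if, for each $i\in S$, we have $c\in C_i$ and more than $s$ of the coordinates of $c$ in the basis $B_i$ are nonzero. For nonempty $S\subseteq N_0$, put
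$$
K(S):=\bigcap_{i\in S}B_i,\qquad\omega(S):=|S|\,r^{|K(S)|}.
$$

*Claim.* If $S\ne\emptyset$ and $V^t_S$ contains an $S$-dense vector $c$, then
$$
\omega(S)\le q^d\,(r/q)^{s+1}\,\gamma^t .
$$

*Proof of the claim.* We use induction on $t$. The hypothesis passes to nonempty subsets of $S$. So we may assume that $S$ maximizes $\omega$ among its nonempty subsets. Write $K:=K(S)$.

At most $q^{d-|K|}$ transversals contain $K$, so $\omega(S)\le q^d(r/q)^{|K|}$. This proves the claim if $|K|>s$. From now on, assume $|K|\le s$.

For $j\notin K$, let $S_j:=\{i\in S:j\in B_i\}$. If $S_j\neq\emptyset$, then $\omega(S)\ge\omega(S_j)\ge|S_j|r^{|K|+1}$. Hence
$$
|S_j|\le|S|/r\qquad\text{for all }j\notin K.\tag{7}
$$

Let $W:=\operatorname{span}\{a_j:j\in K\}$. Since $c$ is $S$-dense and $|K|\le s$, we have $c\notin W$. So some term $c'$ of the decomposition in Theorem 4 lies outside $W$. By (c), $c'\in C_i$ for all $i\in S$.

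If $t=0$, then $c'$ is a positive multiple of a row $a_j$. By (b), $j\in B_i$ for all $i\in S$, so $j\in K$. This contradicts $c'\notin W$. Thus $t\ge1$, and
$$
c'\in V^{t-1}_I\cap V^{t-1}_{S\setminus I}\qquad\text{for some }I\subseteq S.
$$

Let $U\subseteq\mathbb R^m$ be the span of the $s$-sparse solutions of $A^\top y=c'$. By the choice of $A$, $\dim U\le L$. Among the coordinate functionals $y\mapsto y_j$ with $j\notin K$, choose a maximal family that is linearly independent on $U$, and let $Z$ be its index set. Then $|Z|\le L$, and every vector of $U$ that vanishes on $Z$ is supported in $K$.

Let $S':=\{i\in S:B_i\cap Z=\emptyset\}$. By (7),
$$
|S'|\ge(1-L/r)|S|=(1-1/L)|S| .
$$
We check that $c'$ is $S'$-dense. For $i\in S'$, let $y$ be the solution of $A^\top y=c'$ that is supported in $B_i$. It vanishes on $Z$. If it were $s$-sparse, it would lie in $U$ and hence be supported in $K$. This again contradicts $c'\notin W$.

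Let $S''$ be the larger of $S'\cap I$ and $S'\setminus I$. Then $c'$ is $S''$-dense and lies in $V^{t-1}_{S''}$. Also $|S''|\ge|S|/\gamma$ and $K(S'')\supseteq K$, so $\omega(S)\le\gamma\,\omega(S'')$. The induction hypothesis for $S''$ proves the claim.

**Step 4: the count.** Suppose that $\mathcal Q^t=\mathcal D$. Then $\mathbf 1\in V^t_{N_0}$, and $\mathbf 1$ is $N_0$-dense by (a). Since $\omega(N_0)=q^d$, the claim gives $\gamma^t\ge(q/r)^{s+1}$.

We have $s+1\ge d(1-1/L)$ and $\log_2(q/r)\le L+2$. Also $\log_2\gamma\le1+2/L$, because $-\log_2(1-\xi)\le2\xi$ for $0\le\xi\le\frac12$. Therefore
$$
t\ \ge\ \Big(1-\frac3{L+2}\Big)\,d\log_2\frac qr\ \ge\ d\Big(\log_2\frac qr-3\Big)\ \ge\ d\,(\log_2q-2\log_2\log_2q-3).\qquad\square
$$

*Proof of Theorem 10.* The case $d\le2$ is Corollary 5, and the upper bound is Theorem 2. If $d\ge3$ and $m\ge2n+d+3$, then Theorem 7 and Remark 8 give a disjunction of rank $\lceil\log_2(n+1)\rceil$, so equality holds.

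It remains to prove the last assertion when $m<2n+d+3$. Below, $o(1)$ denotes a quantity that tends to zero as $m/d\to\infty$, uniformly in $n$ and $d\ge3$.

Put $\bar q:=\lfloor m/d\rfloor-1$. For $m\ge3d$, we have $n+1>(m-d-1)/2\ge\bar q$. Define
$$
R:=\min\{n+1,\bar q^{\,d}\},\qquad d':=\min\{k\in\mathbb Z: k\ge3,\ \bar q^{\,k}\ge R\},\qquad q:=\lfloor R^{1/d'}\rfloor .
$$
Then $3\le d'\le d$, $q\le\bar q$, and $q^{d'}\le n+1$.

We also have $R^{1/d'}\ge\bar q^{1/3}$. For $d'=3$ this follows from $R\ge\bar q$, and for $d'>3$ it follows from $R>\bar q^{\,d'-1}$. So $q\to\infty$ uniformly as $m/d\to\infty$.

Apply Theorem 11 with $d'$ and $q$, and pass to dimension $d$ by Remark 8. The number of facet normals is at most $d\bar q+1+(d-2)\le m$. Hence
$$
\rho(n,m,d)\ge d'(\log_2q-2\log_2\log_2q-3)=(1-o(1))\,d'\log_2(q+1)\ge(1-o(1))\log_2R .
$$
Finally,
$$
\log_2\binom md\le d\log_2\frac{em}d=(1+o(1))\,d\log_2\bar q ,
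$$
so $\log_2R\ge(1-o(1))\Lambda$. $\square$

## 6. Outlook

When $n$ is unrestricted and $m/d$ is large, Theorems 2 and 11 determine the worst-case rank up to an additive term $O(d\log\log(m/d))$. We do not know whether this term can be reduced to $O(d)$. Our bounds also leave open the order of $\rho(n,m,d)$ for large $n$ when $m-d$ is small compared with $d$.

The matrices in Theorem 11 are generic. It would be useful to know the worst-case rank for structured matrices, such as the difference constraints that arise in [QL26b].

Finally, Theorem 4 shows that the rank depends only on the normal fans of the polytopes. We do not know the complexity of computing it, even for $d=3$.
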